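# Limits of equal-weight pruning for one-hidden-layer Heaviside networks

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The pruning algorithms of Šámalová and Šámal return networks whose $n$ outer weights have the same absolute value. For Heaviside units and smooth targets they guarantee $L_2$ error $O(n^{-1/2})$. We determine the best exponent that any method with this output format can reach. On a bounded open set in $\mathbb R^d$, $d\ge2$, and for Sobolev or Hölder smoothness $s>(d+1)/2$, it is $\beta=2s/(2s+d-1)$. A randomized algorithm attains error $O(n^{-\beta})$, and one explicit function has error at least $c_\eta n^{-\beta-\eta}$ for all $n$ and every $\eta>0$. The constants depend on the dimension.

We also determine the exponent when the outer weights are integer multiples of a common step, with integers bounded by a power of $n$.

**Keywords:**
randomized pruning, equal weights, Heaviside networks, rates of approximation, lower bound

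---

Šámalová and Šámal [SS08] compare two ways to obtain a small network: iterative averaging and Maurey's random sampling [Ps81, Ba93, DDGS93]. Both produce a multiple of an average of $n$ signed units. Their Algorithm 2.5 samples from an integral representation, for instance the representation of compactly supported $C^d$ functions ($d$ odd) by Heaviside units from [KKK97]. Its $L_2$ error is $O(n^{-1/2})$. We ask how far this can be improved if the units may be chosen in any way, but the output must remain such an average.

Stratified sampling [Mk96] and the discrepancy of half-spaces [Ma95] give the exponent $\frac12+\frac1{2d}$. With real outer weights, smoothness $s\le(d+1)/2$ gives the rate $n^{-s/d}$ [Pe98, MSX24], and sufficiently smooth functions admit the rate $1/n$ [SX22]. The range $s>(d+1)/2$ is listed as open in [MSX24].

The standard lower bound $(n\log n)^{-s/d}$ comes from counting [MM00, MSX24] and makes no use of equal weights. The saturation bounds of [MX25] concern separated inner parameters on the sphere; see [LMX26] for related work on bounded domains. Discrepancy lower bounds [Al90] do use equal weights. However, they test the parameters of the units against half-spaces of all directions, and a bounded input domain supplies only a cone of directions.

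We show that for $C^d$ the answer is the exponent $2d/(3d-1)$, which exceeds $2/3$ in every dimension. The main work is the lower bound. It allows units to cluster and cancel arbitrarily, and to our knowledge it is the first to separate equal from real outer weights by a power of $n$ on these classes.

Section 1 states the results. Section 2 presents the algorithm. Section 3 proves a structure theorem for networks with integer weights, and Section 4 derives the lower bound from it. Section 5 compares the rates.

## 1 Setting and Results

Fix $d\ge2$, a nonempty bounded open set $\Omega\subset\mathbb R^d$, and a real number $s>(d+1)/2$. Put
$$\beta=\frac{2s}{2s+d-1}.$$
We write $\|f\|_s$ for the norm of either the Sobolev space $H^s(\mathbb R^d)$ or the Hölder space $C^s(\mathbb R^d)$. The results hold for both.

Let $\vartheta$ be the indicator of $[0,\infty)$. For positive integers $n,q$, let $\mathcal N_{n,q}$ consist of the networks
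$$g(x)=c_0+\Delta\sum_{j=1}^n m_j\,\vartheta(v_j\cdot x-b_j),\qquad m_j\in\mathbb Z,\quad |m_j|\le q, \tag{1.1}$$
with arbitrary $\Delta>0$, $c_0,b_j\in\mathbb R$ and $v_j\in\mathbb R^d$. Units may repeat. Equal-weight networks belong to $\mathcal N_{n,1}$. Put
$$E_{n,q}(f)=\inf_{g\in\mathcal N_{n,q}}\|f-g\|_{L_2(\Omega)}.$$

**Theorem 1.1 (Upper bound)** *There are constants $C,V$, depending only on $d,s,\Omega$, such that the following holds whenever $\|f\|_s\le1$.*

*(a) For every $n$ there is a network $g=\frac{4V}{n}\sum_{j=1}^n\pm\vartheta(v_j\cdot x-b_j)$ with $\|f-g\|_{L_2(\Omega)}\le Cn^{-\beta}$.*

*(b) For all $n,q$ we have $E_{n,q}(f)\le C\big((nq)^{-\beta}+n^{-\min\{s/d,1\}}\log^{3/2}(2n)\big)$.*

**Theorem 1.2 (Lower bound)** *There is a compactly supported $f_*\in C^s\cap H^s$ with the following property. For every $\eta>0$ there is $c_\eta>0$, depending also on $d,s,\Omega$, such that for all $n,q$*
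$$E_{n,q}(f_*)\ge c_\eta\,(nq)^{-\eta}\big((nq)^{-\beta}+n^{-\min\{s/d,1\}}\big).$$
*In particular, $E_{n,1}(f_*)\ge c_\eta n^{-\beta-\eta}$.*

The class $\mathcal N_{n,q}$ is invariant under translations and dilations, which change the norms only by constant factors. So we may assume $\Omega\subset[-1,1]^d$ in Theorem 1.1, and $\Omega\supset D:=[-20d,20d]^d$ in Theorem 1.2. We write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. The letters $C,c$ denote positive constants whose values may change.

## 2 Randomized Algorithm

In this section we prove Theorem 1.1. We approximate $f$ by a sum of few ridge functions, in the spirit of [Pe98]. We then round the values of each of them with a random offset, a device known as dithering [Ro62]. Put $I=[-\sqrt d,\sqrt d]$.

**Lemma 2.1 (Ridge decomposition)** *Let $\|f\|_s\le1$ and $K=2^J$ with an integer $J\ge0$. There are $M\le CK^{d-1}$ unit vectors $\theta_i$ and real analytic functions $u_i$ on $\mathbb R$ such that $f_{apx}(x)=\sum_i u_i(\theta_i\cdot x)$ and $\alpha_i=\|u_i\|_{H^1(I)}$ satisfy*
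$$\|f-f_{apx}\|_{L_2(\Omega)}\le CK^{-s},\qquad \sum_i\alpha_i\le C,\qquad \sum_i\alpha_i^{2/3}\le C\sum_{j=0}^J2^{2j(d-s)/3}.$$

**Proof:** Multiply $f$ by a smooth cutoff equal to one on $[-1,1]^d$ and extend it $2\pi$-periodically. The constant Fourier term is a ridge function. Split the other frequencies $k$ according to the integer $j$ with $2^j\le|k|_\infty<2^{j+1}$, and the first coordinate at which $|k|_\infty$ is attained. Each piece has $L_2$ norm at most $C2^{-js}$. Discarding the pieces with $j>J$ costs $CK^{-s}$.

Consider a remaining piece, say with distinguished coordinate $t$, and put $W=2^{j+1}$. It has the form $\sum_{W/2\le|\tau|<W}F_\tau(y)e^{i\tau t}$, where each $F_\tau$ is a trigonometric polynomial of coordinate degrees below $W$. Fix $\zeta\in C_c^\infty((-\pi,\pi)^{d-1})$ equal to one on $[-1,1]^{d-1}$. On the centered cube of side $2\pi W/|\tau|\in(2\pi,4\pi]$, expand
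$$\zeta(y)F_\tau(y)=\sum_{m\in\mathbb Z^{d-1}}\gamma_{\tau,m}e^{i\tau m\cdot y/W}.$$
Put $U_m(v)=\sum_\tau\gamma_{\tau,m}e^{i\tau v}$. On $\Omega$ the piece equals $\sum_mU_m(t+m\cdot y/W)$. Parseval's identity and Bernstein's inequality give, for every $k$,
$$\sum_m(1+|m|/W)^{2k}\|U_m\|_{L_2(-\pi,\pi)}^2\le C_kW^{-2s}. \tag{2.1}$$

Keep the real parts of the terms with $|m|\le2^{(J-j)/2}W$. The total number of kept terms is at most $C\sum_{j\le J}2^{(d-1)(J+j)/2}\le CK^{d-1}$. By Parseval's identity in $t$ and then in $y$, the other terms of the piece have norm at most $C_k2^{-k(J-j)/2}2^{-js}$. For $k>2s$ these bounds sum to $CK^{-s}$.

After normalizing its direction, the term with index $m$ has $\alpha_m\le C(1+|m|/W)W\|U_m\|_2$. Hölder's inequality and (2.1), with $k$ large, yield
$$\sum_m\alpha_m\le CW^{(d+1)/2-s},\qquad \sum_m\alpha_m^{2/3}\le CW^{2(d-s)/3}.$$
Sum over the pieces and use $s>(d+1)/2$. □

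By the lemma there is a constant $V>0$ with $\sum_i\big(|u_i(-\sqrt d)|+\int_I|u_i'|\big)\le V$.

**Algorithm 2.2 (Probabilistic from ridge decomposition)**

**Given:** $f$ with $\|f\|_s\le1$, and $n$

1. Apply Lemma 2.1 with the largest power of two $K\le n^{2/(2s+d-1)}$. Put $\Delta=4V/n$.
2. Choose $\omega_1,\dots,\omega_M$ independently and uniformly from $[0,1)$.
3. Put $g(x)=\Delta\sum_i\lfloor u_i(\theta_i\cdot x)/\Delta+\omega_i\rfloor$. Express the initial value and the jumps of each summand, as a function on $I$, by units of weight $\pm\Delta$.
4. If more than $n$ units were used, or if $\|g-f_{apx}\|_{L_2(\Omega)}^2>M\Delta^2|\Omega|$, return to step 2.

**Output:** $g$, padded to $n$ units by units that vanish on $\Omega$
**Expected number of rounds:** at most 2

**Proof of Theorem 1.1:** (a) For real $w$, the variable $\lfloor w+\omega\rfloor$ has mean $w$ and variance at most $1/4$. It is nondecreasing in $w$, and its absolute value has mean $|w|$. Splitting $I$ into the intervals of monotonicity of $u_i$ shows that step 3 uses at most $V/\Delta=n/4$ units in expectation. By independence, $\mathbb E\|g-f_{apx}\|^2\le M\Delta^2|\Omega|/4$. By Markov's inequality each test in step 4 fails with probability at most $1/4$. The output has error at most
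$$CK^{-s}+CK^{(d-1)/2}/n\le Cn^{-\beta}.$$

(b) Let $K$ be the largest power of two not exceeding $\min\{(nq)^{2/(2s+d-1)},n^{1/d}\}$, and put $\Delta=V/(nq)$. Omit the terms with $\alpha_i=0$. Divide $I$ into $k_i=\lceil n\alpha_i^{2/3}/\sum_l\alpha_l^{2/3}\rceil$ equal intervals. On each such interval $[v_0,v_0+\ell)$ replace $u_i(v)$ by
$$u_i(v_0)+\ell\,u_i'(b)\,\vartheta(v-b),$$
with $b$ uniform in the interval and all choices independent. The resulting step function has mean $u_i$, at most $2k_i$ jumps, expected variation at most $3\int_I|u_i'|$, and integrated variance at most $C\alpha_i^2/k_i^2$.

Round these step functions as in step 3. The expected sum of the absolute integer weights is at most $3nq$. A weight $w$ needs $\lceil|w|/q\rceil$ units, and $\sum k_i\le n+M\le Cn$. Thus the expected number of units is at most $Cn$. The expected squared distance from $f_{apx}$ is at most
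$$CM\Delta^2+Cn^{-2}\Big(\sum_i\alpha_i^{2/3}\Big)^3\le C(nq)^{-2\beta}+Cn^{-2\min\{s/d,1\}}\log^3(2n).$$
Apply Markov's inequality, add the error $CK^{-s}$, and replace $n$ by a fixed fraction of $n$. □

## 3 Integer Networks

In Algorithm 2.2 each direction in use contributes up to about $\Delta^2$ to the squared error. The units of one direction lie on a segment in parameter space. In this section we prove a converse: apart from groups that cancel, the units of any integer network can be covered by small balls whose radii sum to little more than the high-frequency energy of the network.

In Sections 3 and 4 we fix an integer $L\ge4d$ and take $N$ sufficiently large. Put
$$A=N^{1/L^2},\qquad \Lambda=A^3,\qquad R=N^{1/L},\qquad p=4L^2,$$
so that $A^{-p}=N^{-4}$. Let $K$ be a power of two with
$$A^2\le K\le N^{3/(2d)}, \tag{3.1}$$
and put $r_*=1/(AK)$. Then $1/N\le r_*\le1/L$.

Constants may depend on $d$ and $L$, except that $C_d$ depends only on $d$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. A function $\Theta$ is *$r$-smooth* if $|\partial^\alpha\Theta|\le C_\alpha r^{-|\alpha|}$ for all multi-indices $\alpha$.

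### 3.1 Passing to the Parameter Space

Let $G=\sum_jm_j\vartheta(v_j\cdot x-b_j)$, with integers $m_j$ satisfying $\sum|m_j|\le N$. For $z=(a,b)\in\mathbb R^{d-1}\times\mathbb R$ and a finitely supported signed measure $\mu$, put
$$\pi_yz=b-a\cdot y,\qquad G_\mu(y,t)=\int\vartheta(t-\pi_yz)\,d\mu(z).$$
Almost everywhere, $G$ is the sum of a bounded function of $y$ and $G_\nu$, where $\nu$ is a finitely supported integer-valued measure of total variation at most $N$. We call the points of its support *atoms*. The Fourier transform of $\partial_tG_\mu(y,\cdot)$ at $\tau$ is $\hat\mu(\xi)$, where
$$\xi=\xi(y,\tau)=(-\tau y,\tau),\qquad d\xi=|\tau|^{d-1}\,dy\,d\tau. \tag{3.2}$$

Fix smooth even functions $\varphi$ on $\mathbb R^{d-1}$ and $\psi$ on $\mathbb R$, with values in $[0,1]$, as follows.

- $\varphi$ is supported in $(-5,5)^{d-1}$ and equals one on $[-2,2]^{d-1}$. Its translates by $2\pi\mathbb Z^{d-1}$ sum to one.
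- $\psi$ is supported in $\{1/4\le|\tau|\le8\}$ and equals one for $1/2\le|\tau|\le4$.

For $\lambda\in\{K,2K,4K,\dots\}$ define
$$\kappa_\lambda(u)=(2\pi)^{-d}\int i\tau|\tau|^{d-1}\psi(\tau/\lambda)e^{i\tau u}\,d\tau,\qquad T_\lambda F(z)=\iint\varphi(y)\,\kappa_\lambda(\pi_yz-t)\,F(y,t)\,dt\,dy.$$
The operator $T_\lambda$ annihilates functions that are affine in $t$, and functions $F(y)e^{i\tau t}$ with $|\tau|\le\lambda/4$. Integrating one unit in $t$ and using (3.2) gives
$$\nu_\lambda(z):=T_\lambda G(z)=\lambda^d\int\Psi(\lambda(z-z'))\,d\nu(z'), \tag{3.3}$$
where $\Psi$ is the Schwartz function with $\hat\Psi(\xi(y,\tau))=\varphi(y)\psi(\tau)$. Let $Z$ be the ball $B(0,3\sqrt d)$, and define the *energy*
$$\mathcal E=1+\sum_\lambda\lambda^{-d-1}\|\nu_\lambda\|_{L_2(Z)}^2.$$

**Lemma 3.1 (Transfer estimate)** *If $|F(y,t)|\le CN(1+|t|)$, then up to a negligible term*
$$\sum_\lambda\lambda^{-d-1}\|T_\lambda F\|_{L_2(Z)}^2\le C_d\|F\|_{L_2(D)}^2.$$

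**Proof:** For $z\in Z$ and $y\in\operatorname{supp}\varphi$ we have $|\pi_yz|\le15d$. So the part of $F$ outside $D$ contributes at most $C_kN\lambda^{-k}$ to $T_\lambda F(z)$, for every $k$. Since $\lambda\ge A^2$, its total contribution is negligible.

For $F$ supported in $D$, the Fourier transform of $T_\lambda F$ at $\xi(y,\tau)$ is $\varphi(y)\psi(\tau/\lambda)\,i\tau\tilde F(y,\tau)$, where $\tilde F$ is the transform in $t$. Apply Plancherel's theorem and (3.2). The supports of the functions $\psi(\cdot/\lambda)$ have bounded overlap. □

Fix a smooth even $\sigma:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to one on $[-1,1]$. Given a scale $r$, let $G_\mu^\flat$ be obtained from $G_\mu$ by the Fourier multiplier $\sigma(r\tau/A)$ in the variable $t$. For a cutoff $\chi$ on the parameter space put
$$e(\chi)=\int_{|y|\le1}\int_{\mathbb R}|G_{\chi\nu}-G_{\chi\nu}^\flat|^2\,dt\,dy.$$

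**Lemma 3.2 (Local energies add up)** *Let $N^{-2}\le r\le r_*$. For any family of at most $N$ $r$-smooth functions $\chi$ with disjoint supports in $Z$, we have $\sum_\chi e(\chi)\le C\mathcal E$.*

**Proof:** Let $\Gamma_\lambda=\{\xi(y,\tau):|y|\le1,\ \lambda\le|\tau|\le2\lambda\}$. Plancherel's theorem in $t$ and (3.2) give
$$e(\chi)\le C\sum_{\lambda\ge A/(2r)}\lambda^{-d-1}\int_{\Gamma_\lambda}|\widehat{\chi\nu}|^2\,d\xi.$$
Note that $A/(2r)\ge K$. By (3.3), $\hat\nu-\hat\nu_\lambda$ is bounded by $N$ and vanishes within distance $c\lambda$ of $\Gamma_\lambda$. Also $|\hat\chi(\xi)|\le C_k(1+r|\xi|)^{-k}$ for every $k$. Convolving, we obtain
$$|\widehat{\chi\nu}-\widehat{\chi\nu_\lambda}|\le C_kNr^{-d}(\lambda r)^{-k}\quad\text{on }\Gamma_\lambda.$$
As $\lambda r\ge A/2$, replacing $\chi\nu$ by $\chi\nu_\lambda$ costs a constant factor and a negligible term, even after summing over $\lambda$ and $\chi$. Finally, $\sum_\chi\|\chi\nu_\lambda\|_2^2\le C\|\nu_\lambda\|_{L_2(Z)}^2$. □

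### 3.2 Balanced Groups

A *group* is a nonempty set $P$ of atoms, together with a center $z_P$ and a *size* $\rho_P>0$ such that $P\subset B(z_P,\rho_P)$. All balls are closed. The group is *balanced* if
$$\nu(P)=0\qquad\text{and}\qquad\Big|\int_P(z-z_P)^\alpha\,d\nu\Big|\le\rho_P^{|\alpha|}\quad\text{for }1\le|\alpha|\le p.$$
If $P$ is balanced, $\rho_P\le r/A$, and $\Theta$ is $r$-smooth, then Taylor's formula gives
$$\Big|\int_P\Theta\,d\nu\Big|\le C\frac{\rho_P}{r}\max_{|\alpha|\le p}r^{|\alpha|}|\partial^\alpha\Theta(z_P)|+CN^{-4}|\nu|(P). \tag{3.4}$$
Integrality of the weights enters through the next two lemmas.

**Lemma 3.3 (Polynomials near the integers)** *Let $u$ be a real polynomial of degree at most $p$. Suppose that $\operatorname{dist}(u,\mathbb Z)\le1/6$ on a compact interval, except on a subset of relative measure less than $1/(6p^2)$. Then $\operatorname{dist}(u,\mathbb Z)\le1/3$ on the whole interval.*

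**Proof:** Take the interval to be $[0,1]$, and suppose that the conclusion fails. The range of $u$ is then an interval of length $\omega\ge1/6$ containing a point at distance more than $1/3$ from $\mathbb Z$. The part of the range at distance more than $1/6$ from $\mathbb Z$ has length at least $\max\{1/6,\frac23\lfloor\omega\rfloor\}\ge\omega/6$. Markov's inequality for polynomials gives $|u'|\le p^2\omega$. So the preimage of that part has measure at least $1/(6p^2)$, a contradiction. □

**Lemma 3.4 (Small energy forces balance)** *Let $N^{-2}\le r\le r_*$ and $\rho\ge r$. Let $\chi:\mathbb R^d\to[0,1]$ be $r$-smooth, equal to one on $B(z_0,\rho)$ and supported in $B(z_0,\rho+r)$. Suppose that*
$$\chi\nu=\nu|_{P_0}+\sum_{P\in\mathcal P}\chi\nu|_P,$$
*where $P_0\subset B(z_0,\rho)$ is a nonempty set of atoms and $\mathcal P$ is a family of disjoint balanced groups of total size at most $3r/\Lambda$. If $e(\chi)\le r/\Lambda$, then $P_0$ is balanced with center $z_0$ and size $C_0\rho$, for a constant $C_0\ge1$.*

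**Proof:** Put $\mu=\chi\nu$. By (3.4), every $r$-smooth $\Theta$ satisfies
$$\sum_{P\in\mathcal P}\Big|\int_P\Theta\,d\nu\Big|\le C/\Lambda. \tag{3.5}$$
For $y$ in a subset $Y$ of the unit ball having at least half its volume,
$$\int|G_\mu(y,t)-G_\mu^\flat(y,t)|^2\,dt\le Cr/\Lambda. \tag{3.6}$$
Fix $y\in Y$ and put $u=G_\mu^\flat(y,\cdot)$.

We first show that $\nu(P_0)=0$. The intervals spanned by the sets $\pi_yP$, $P\in\mathcal P$, have total length at most $Cr/\Lambda$. Outside them, each $P$ contributes either $0$ or $\int_P\chi\,d\nu$ to $G_\mu(y,t)$, while $P_0$ contributes an integer. By (3.5) and (3.6), $\operatorname{dist}(u,\mathbb Z)\le1/8$ outside a set of measure $Cr/A^3$.

We have $|u^{(p+1)}|\le CN(A/r)^{p+1}$. So on every interval of length $r/A^2$, the function $u$ is within $CN^{-3}\le1/24$ of a polynomial of degree at most $p$. The exceptional set has relative measure at most $C/A$ in this interval. Lemma 3.3 therefore gives $\operatorname{dist}(u,\mathbb Z)\le1/3+1/24$ everywhere on $\mathbb R$. Since $u$ is continuous and tends to zero at $-\infty$, it follows that $|u|<1/2$. Its limit at $+\infty$ is $\mu(\mathbb R^d)=\nu(P_0)+O(1/\Lambda)$. Hence the integer $\nu(P_0)$ is zero.

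Now we bound the moments. For $1\le k\le p$ take a $\rho$-smooth function $\phi$ on $\mathbb R$, supported in $|t-\pi_yz_0|\le4\rho$ and equal to $((t-\pi_yz_0)/\rho)^k$ for $|t-\pi_yz_0|\le3\rho$. By $|u|<1/2$ and (3.6),
$$\Big|\int\phi(\pi_yz)\,d\mu\Big|=\Big|\int\phi'(t)G_\mu(y,t)\,dt\Big|\le\tfrac12\|\phi'\|_1+\|\phi'\|_2\,(Cr/\Lambda)^{1/2}\le C.$$
Applying (3.5) to $\Theta=\chi\cdot(\phi\circ\pi_y)$, we get
$$\Big|\int_{P_0}\big(\pi_y(z-z_0)\big)^k\,d\nu\Big|\le C\rho^k\qquad\text{for all }y\in Y.$$
This integral is a polynomial in $y$. Up to signs and multinomial factors, its coefficients are all the moments of $P_0$ of order $k$. By the multivariate Remez inequality [BG73], a polynomial of degree at most $p$ that is bounded by one on half the volume of the unit ball has coefficients at most $C(d,p)$. Thus the moments of order $k$ are at most $C\rho^k\le(C_0\rho)^k$. □

### 3.3 Growing the Groups

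An *$r$-grouping* of a set is a family of disjoint groups of sizes at most $r$ that covers all atoms in the set, and in which every group of size less than $r$ is balanced. The idea of growing and merging balls in the next proof is borrowed from the vortex-ball construction of Jerrard [Je99] and Sandier [Sa98].

**Theorem 3.5 (Structure of integer networks)** *The ball $B(0,2\sqrt d)$ has an $r_*$-grouping of total size at most $CN^{4/L}\mathcal E$.*

**Proof:** For $l=0,\dots,L$ put $r_l=R^lr_*/N$ and $Z_l=B(0,3\sqrt d-l/L)$. We construct $r_l$-groupings of $Z_l$ whose total sizes satisfy
$$\Phi_0\le1,\qquad\Phi_{l+1}\le C\Lambda(\Phi_l+R\mathcal E). \tag{3.7}$$
This suffices, since $r_L=r_*$ and $\Lambda^LR=N^{4/L}$. For $l=0$, each atom forms its own group of size $r_0$.

Suppose that the $l$-th grouping is given, and write $r=r_l$, $r'=Rr$. Consider finite families of balls $B$ with radii $\rho_B\in[r,r'/4]$. Call a group *free* if no ball of the family contains it. Choose a family minimizing
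$$\sum_B(\rho_B+4r)+\Lambda\sum_{P\text{ free}}\rho_P.$$
A minimizer exists, because we need only consider one smallest admissible ball around each set of groups. It has at most $N$ balls, as each ball contains a group contained in no other ball. Comparison with the empty family gives $\sum_B\rho_B\le\Lambda\Phi_l$.

Call $B$ *small* if $\rho_B\le r'/16$, and *large* otherwise. Minimality has three consequences.

1. Every free group has size at most $5r/\Lambda<r$, and so is balanced. Otherwise we could add a ball of radius $r$ around it.
2. Any two small balls $B,B'$ are more than $6r$ apart. Otherwise we could replace them by one ball of radius $\rho_B+\rho_{B'}+3r$.
3. The free groups meeting the $r$-neighborhood of a small ball have total size at most $3r/\Lambda$. Otherwise we could increase its radius by $3r$.

Call a small ball *isolated* if it meets $Z_{l+1}$ and is more than $6r$ away from every large ball. For each isolated $B$ take an $r$-smooth cutoff $0\le\chi_B\le1$, equal to one on $B$ and supported in its $r$-neighborhood. These supports are disjoint and lie in $Z_l$, since $r'\le1/L$.

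Let $P_B$ be the union of the groups contained in $B$. Every other atom in the support of $\chi_B$ belongs to a free group, because all other balls are more than $6r$ away. Call $B$ *quiet* if $e(\chi_B)\le r/\Lambda$. Lemma 3.4 applies to every quiet ball. By Lemma 3.2, at most $C\Lambda\mathcal E/r$ isolated balls are not quiet.

We now form the new grouping. Keep the free groups. For each quiet $B$ take $P_B$, with the center of $B$ and size $\min\{C_0\rho_B,r'\}$. Every remaining atom of $Z_{l+1}$ lies in a large ball, in a small ball within $6r$ of a large one, or in an isolated ball that is not quiet. These atoms are covered by balls of radius $r'$ concentric with the large balls and the non-quiet isolated balls. Divide them accordingly into groups of size $r'$. The new total size is at most
$$\Phi_l+C_0\Lambda\Phi_l+16\Lambda\Phi_l+C\Lambda R\mathcal E,$$
which proves (3.7). □

**Corollary 3.6 (Concentration in parameter space)** *Suppose that $\nu$ has at most $n$ atoms, and let $N^{-2}\le h\le1$. The set $\{z\in[0,1]^d:|\nu_K(z)|>hK^d\}$ has measure at most*
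$$C\min\Big\{n\Big(\frac AK\Big)^d,\ \frac{N^{(d+5)/L}\,\mathcal E}{hK^{d-1}}\Big\}.$$

**Proof:** By (3.3), the atoms at distance at least $A/K$ from $z$ contribute a negligible amount to $K^{-d}\nu_K(z)$. This gives the first bound.

For the second, take the grouping of Theorem 3.5, of total size $\Phi$. Ungrouped atoms are at distance at least one from $[0,1]^d$. There are at most $AK\Phi$ groups of size $r_*$. Remove the points within $2A/K$ of their centers, a set of measure at most $CA^{d+1}K^{1-d}\Phi$. At the remaining points, (3.4) with $r=1/K$ gives
$$K^{-d}|\nu_K(z)|\le C\sum_{\rho_P<r_*}\frac{K\rho_P}{(1+K|z-z_P|)^{d+1}}+CN^{-3}.$$
The sum has integral at most $CK^{1-d}\Phi$. Markov's inequality finishes the proof. □

## 4 Lower Bound

In this section we exhibit a function whose transforms $T_Kf$ are spread over the parameter space, and compare it with Corollary 3.6.

For a power of two $K$, the Rudin–Shapiro polynomial $S_K(u)=\sum_{k=0}^{K-1}\pm e^{iku}$ satisfies $|S_K|\le\sqrt{2K}$ on $\mathbb R$ [Ru59]. Put
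$$w_K(y,t)=K^{-(d-1)/2}\operatorname{Re}\Big(e^{iKt}\prod_{i=1}^{d-1}S_K(y_i)\Big).$$
Then $|w_K|\le C_d$. Bernstein's inequality bounds its derivatives of order $k$ by a constant times $K^k$.

**Lemma 4.1 (Spread transform)** *We have $|T_Kw_K|\ge\frac14K^{(d+1)/2}$ on a subset of $[0,1]^d$ of measure at least $c_1=c_1(d)>0$.*

**Proof:** Applying $T_K$ to each exponential gives
$$T_Kw_K(a,b)=-K^{(d+1)/2}\sin(Kb)\sum_{k\in\{0,\dots,K-1\}^{d-1}}\pm(2\pi)^{1-d}\hat\varphi(Ka-k).$$
Since the translates of $\varphi$ sum to one, $(2\pi)^{1-d}\hat\varphi$ equals one at the origin and zero at the other integer points. Hence the sum is $\pm1$ whenever $Ka\in\{0,\dots,K-1\}^{d-1}$. It is $C_d$-Lipschitz in $Ka$, so its absolute value is at least $1/2$ on a fixed fraction of $[0,1]^{d-1}$. Likewise $|\sin(Kb)|\ge1/2$ on a fixed fraction of $[0,1]$. □

**Proof of Theorem 1.2:** We will choose $\delta>0$ below, in terms of $d$ only. Let $K_1\ge8$ be a power of two, and put
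$$K_j=K_1^j,\qquad \varepsilon_j=j^{-2}K_j^{-s},\qquad f(y,t)=t+\sum_{j\ge1}\varepsilon_jw_{K_j}(y,t).$$
Let $f_j$ be the partial sum ending with the $j$-th term. Since $s>1$, we can take $K_1$ so large that
$$\tfrac12\le\partial_tf\le\tfrac32,\qquad\|f-f_j\|_{L_2(D)}\le\delta\varepsilon_j\quad\text{for all }j.$$
Let $f_*$ be $f$ times a smooth compactly supported cutoff equal to one on $D$. As $\sum j^{-2}<\infty$, it belongs to $C^s\cap H^s$.

Let $g=c_0+\Delta G$ be as in (1.1), and put $N=nq$. On each line parallel to the $t$-axis, $g$ has at most $n$ jumps and takes values in $c_0+\Delta\mathbb Z$. The bounds on $\partial_tf$ therefore give
$$\|f-g\|_{L_2(D)}\ge c/n,\qquad\|f-g\|_{L_2(D)}\ge c\min\{\Delta,1\}. \tag{4.1}$$
The first estimate settles all bounded $N$, so let $N$ be large.

Suppose that $K=K_j$ satisfies (3.1) and that $\|f-g\|_{L_2(D)}\le\delta\varepsilon_j$. We claim that
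$$K^d\le CA^dn\qquad\text{and}\qquad K^{s+(d-1)/2}\le CN^{1+(d+5)/L}. \tag{4.2}$$

By (4.1), $\Delta\le C\varepsilon_j$. The oscillation of $g$ is at most $\Delta N$, so the smallness of the error also forces $\Delta\ge1/N$ and $|c_0|\le C\Delta N$. Thus $F=(f_j-g)/\Delta$ satisfies the growth condition of Lemma 3.1, and $\|F\|_{L_2(D)}\le2\delta\varepsilon_j/\Delta$. For $\lambda\ge K$, the operator $T_\lambda$ annihilates $t-c_0$ and the earlier terms of the series. Hence
$$\nu_\lambda=T_\lambda\Big(\frac{\varepsilon_j}{\Delta}w_K-F\Big).$$
Put
$$h=\frac{\varepsilon_j}{8\Delta K^{(d-1)/2}},\qquad\text{so that}\qquad cN^{-3/4}\le h\le NK^{-s-(d-1)/2}.$$
Since $\varepsilon_j/\Delta\ge c$, Lemma 3.1 gives
$$\mathcal E\le Ch^2K^{d-1},\qquad\|T_KF\|_{L_2(Z)}\le C_d\,\delta hK^d.$$
So $|T_KF|\ge hK^d$ on a subset of $Z$ of measure at most $C_d^2\delta^2$. We fix $\delta$ so that this is at most $c_1/2$. By Lemma 4.1, $(\varepsilon_j/\Delta)|T_Kw_K|\ge2hK^d$ on a set of measure at least $c_1$. Consequently, $|\nu_K|>hK^d$ on a subset of $[0,1]^d$ of measure at least $c_1/2$.

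Apply Corollary 3.6 with threshold $\min\{h,1\}$. Its first bound gives the first inequality in (4.2). Its second bound shows that either $h>1$ or $c_1/2\le CN^{(d+5)/L}h$. In both cases $h\ge cN^{-(d+5)/L}$. Together with the upper bound on $h$, this proves the claim.

Now let $K$ be the least $K_j$ exceeding one of the numbers
$$N^{(1+(d+6)/L)\beta/s}\qquad\text{or}\qquad A^2n^{1/d}.$$
Since $\beta/s=2/(2s+d-1)<1/d$, both choices satisfy (3.1) when $L$, and then $N$, are large. Each choice violates (4.2). For both choices, therefore, the error exceeds $\delta\varepsilon_j\ge cK^{-s}/\log^2N$. This yields
$$E_{n,q}(f_*)\ge\frac{c}{\log^2N}\max\big\{N^{-\beta-(d+6)/L},\ n^{-s/d}N^{-2s/L^2}\big\}.$$
Take $L$ large in terms of $\eta$, and combine this with the first estimate in (4.1). □

## 5 Comparison of Rates

Table 5.1 specializes the results to $C^d$ targets, the case considered in [SS08] for sampling from an integral representation. An entry $\alpha$ stands for $L_2$ error $n^{-\alpha}$. In the last two rows the exponent is optimal.

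| Method | Exponent |
|---|---|
| Algorithm 2.5 of [SS08] | $1/2$ |
| Stratified sampling [Mk96] | $1/2+1/(2d)$ |
| Equal weights (Algorithm 2.2 above) | $2d/(3d-1)$ |
| Integer weights with $q=\lceil n^\gamma\rceil$, fixed $\gamma\ge0$ | $\min\{2d(1+\gamma)/(3d-1),\,1\}$ |

Table 5.1: Exponents for Heaviside networks and $C^d$ targets.

**The auxiliary network** Theorem 1.2 places no restriction on where the units come from. No enlargement of the auxiliary network, and no better selection rule, can raise the exponent above $\beta$ while the retained Heaviside units keep equal weights.

**Refitting the outer weights** For $(d+1)/2<s\le d$ and $q=\lceil n^\gamma\rceil$, the exponent $s/d$ is reached exactly when $\gamma\ge(2s-d-1)/(2d)$. For $C^d$ this corresponds to $\frac{d-1}{2d}\log_2n$ bits per weight, to leading order, in a fixed-point format with a common scale.

## 6 Conclusion

For Heaviside networks on bounded open sets, $L_2$ error and smoothness $s>(d+1)/2$, the exponent $1/2$ of equal-weight pruning can be raised to $2s/(2s+d-1)$ and no further. The lower bound loses an arbitrarily small power of $n$, and we do not know whether this loss can be removed. We have not estimated the dependence of the constants on $d$, or the cost of computing the ridge decomposition.
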